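\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uav}{\overline{\operatorname{av}}\,}
\newcommand{\lav}{\underline{\operatorname{av}}\,}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\tr}{tr}

\title{Multi-agent Performative Prediction under Chaos:\\ From Consensus to Disagreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
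Piliouras and Yu showed that agents who predict an outcome they jointly influence can learn chaotically. On their chaotic orbits, all agents hold the same model from the start. We ask whether agents who start apart come to agree. Suppose the agents run exponentiated gradient with learning rate $\eta$ on shared batches of $m$ Gaussian samples, and their collective influence is large. We find sharp thresholds in the parameter $a=2\eta\,\E(x_1-x_2)^2$, where $x_1,x_2$ are features. With two features we determine the threshold for every $m\ge2$, and it tends to $2+2\cosh\pi\approx25.18$ as $m$ grows. With $d\gg m$ isotropic features it is $(12+o(1))\,m/(m+d)$. Below the threshold, all models merge exponentially fast, almost surely and from every interior initial state. Above it, any two agents who start apart disagree in a positive fraction of all rounds. The thresholds depend neither on the number of agents nor on how influence is divided among them. Agreement does not restore predictability: the dynamics of a common model have a positive Lyapunov exponent.
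\end{abstract}

\section{Introduction}

In performative prediction~\cite{perdomo}, deploying a model changes the data on which it is later trained. Piliouras and Yu~\cite{py} extended this framework to several agents who predict the same outcome. They proved that exponentiated gradient converges when learning rates are small, and that with two features it becomes Li--Yorke chaotic when the agents' collective influence is large.

Their proof of chaos starts all agents at one model. The agents then stay identical and act as a single learner. Such initial states have measure zero, so the result leaves open how the agents relate to one another. When learning converges, they agree because they approach the same point. Under chaos there is no such point.

\begin{question*}
When collective influence destroys convergence, do competing predictors still come to agree with each other? If so, where does their agreement break down?
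\end{question*}

Think of funds that retrain on the same public prices, which their own trades move. One unstable market might have every fund holding the same erratic forecast. Another might have forecasts that never stop differing. The funds do not communicate, so any agreement has to come from the data they share.

\subsection{Our model}
We use the regression problem of~\cite{py} with the sampled gradients of its simulations. There are $n$ agents with influences $\lambda_1,\dots,\lambda_n>0$, and $L=\sum_i\lambda_i$. In each round they all observe one batch of $m\ge2$ Gaussian samples with $d$ features, and each takes an exponentiated gradient step with learning rate $\eta$. The key parameter is the \emph{pace} $a=2\eta\,\E(x_k-x_l)^2$ of a pair of features. In this overview we suppose that all pairs have the same pace.

\subsection{Our results}
As a warm-up, Proposition~\ref{prop:exact} treats exact gradients. Agreement is then guaranteed for $a<8$, and it can fail for any $a>8$.

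Our main results concern sampled gradients and large $L$. For $d=2$, Theorem~\ref{thm:two} gives an exact threshold $a_m^*$ between consensus and permanent disagreement, and
\[
\lim_{m\to\infty}a_m^*=2+2\cosh\pi .
\]
Theorem~\ref{thm:many} proves consensus in every dimension when $a<12m/(m+d)$, and shows that this bound is asymptotically sharp as $d/m\to\infty$. Thus adding agents cannot break a consensus once $L$ is large, whereas adding enough features breaks it at any fixed pace and batch size. Both theorems hold almost surely from every interior initial state.

Theorem~\ref{thm:chaos} complements them by showing that a common model evolves with a positive Lyapunov exponent. Below the threshold, therefore, a perturbation of one agent relative to the others dies out, while an infinitesimal perturbation of all agents together grows exponentially.

\paragraph{Related work}
The closest work is~\cite{py}. Other studies of multi-agent performative prediction prove convergence when the feedback is weak enough~\cite{narang,mahrous}, or stability of a mixture of past models~\cite{farina}. Li, Yau and Wai~\cite{li} obtain consensus by having the agents communicate, in a regime where learning converges. Chaos of multiplicative weights in congestion games is studied in~\cite{ppp,chotibut}, with heterogeneous agents in~\cite{hetero}, and through invariant measures in~\cite{natural}. To our knowledge, no earlier work gives a threshold for agreement among non-convergent performative learners.

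Several of our ideas come from dynamical systems. Transverse Lyapunov exponents are the classical test for local synchronization~\cite{fujisaka,pecora}, and~\cite{baxendale} relates exponents to the two-point motion of a stochastic flow. Our transition is analogous to path coalescence of particles under a common random force~\cite{deutsch,wilkinson}. Estimating an exponent by averaging over one step of noise follows~\cite{lian,bxy}. Truncating a distance to pass from local to global contraction is in the spirit of~\cite{hms}. What is new here is the value of the thresholds and a global proof that is uniform in the population.

\section{Preliminary}

\subsection{Multi-agent Performative Prediction}
Agent $i$ holds a linear model $\theta^i$ in the probability simplex $\Theta\subset\R^d$, where $d\ge2$. A data point consists of features $\x\in\R^d$ and the outcome
\[
y=\Big\langle\theta^0-\sum_j\lambda_j\theta^j,\ \x\Big\rangle+x_0 ,
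\]
where $\theta^0\in\R^d$ is fixed. \emph{Throughout, $(\x,x_0)$ is centered Gaussian, $A=\E\x\x^\top$ is positive definite, and $A^{-1}\one$ has positive entries.} The last condition holds for independent features. For $d=2$ it follows from the diagonal dominance used in the chaos theorem of~\cite{py}.

\subsection{Learning dynamics}
In round $t$, all agents see the same $m\ge2$ fresh samples $(\x_s,y_s)$, drawn under their current models. They apply exponentiated gradient~\cite{kw}:
\begin{equation}\label{eq:eg}
\theta^i_{t+1,k}\ \propto\ \theta^i_{t,k}\exp\Big(-\frac{2\eta}{m}\sum_{s=1}^m\big(\ip{\theta^i_t}{\x_s}-y_s\big)x_{s,k}\Big).
\end{equation}
The pace of a pair $e=\{k,l\}$ of distinct features is $a_e=2\eta\,\E(x_k-x_l)^2$. Its extreme values over all pairs are $a_{\min}$ and $a_{\max}$.

\subsubsection*{Whitened coordinates}
Let the entries of $u\sim N(0,I_{d-1})$ be an orthonormal basis for the span of the random variables $x_k-x_l$. Put $\beta=A^{-1}\one/(\one^\top A^{-1}\one)$ and $r=\ip{\beta}{\x}$. Since $\E[rx_k]$ does not depend on $k$, we can write
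\[
x_k=\ip{v_k}{u}+r,\qquad \ip{\theta^0}{\x}+x_0=\ip{\gamma}{u}+r_0,
\]
with $(r,r_0)$ independent of $u$. The vectors $v_k\in\R^{d-1}$ are affinely independent and $\sum_k\beta_kv_k=0$, so the origin is interior to their convex hull. For $e=\{k,l\}$ with $k<l$, put $v_e=v_k-v_l$. Then $a_e=2\eta\|v_e\|^2$.

Every interior model has the form $\theta_k(z)\propto e^{\ip{v_k}{z}}$ for a unique $z\in\R^{d-1}$. Define
\[
\mu(z)=\sum_k\theta_k(z)v_k,\qquad p_e(z)=\theta_k(z)\theta_l(z),\qquad H_p=\sum_ep_e\,v_ev_e^\top,\qquad H(z)=H_{p(z)} .
\]
Then $\mu$ and $H$ are the gradient and Hessian of $\log\sum_ke^{\ip{v_k}{z}}$, and $\log p_e$ is Lipschitz. With $\sigma(s)=1/(1+e^{-s})$, we have
\begin{equation}\label{eq:pe}
p_e(z)=(\theta_k+\theta_l)^2\,\sigma'(\ip{v_e}{z}),\qquad \tfrac14e^{-|s|}\le\sigma'(s)\le e^{-|s|}.
\end{equation}
The integral $\int_\R(\sigma')^j=\int_0^1(p(1-p))^{j-1}dp$ equals $1$, $\frac16$, $\frac1{140}$ for $j=1,2,4$.

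The residual of agent $i$ is $\ip{\mu(z^i)+\sum_j\lambda_j\mu(z^j)-\gamma}{u}+(1+L)r-r_0$. Hence \eqref{eq:eg} becomes
\begin{equation}\label{eq:z}
z^i_{t+1}=z^i_t-2\eta W_t\Big(\mu(z^i_t)+\sum_j\lambda_j\mu(z^j_t)-\gamma\Big)+\tau U_tN_t .
\end{equation}
Here $U_t\in\R^{(d-1)\times m}$ has independent $N(0,1/m)$ entries, $W_t=U_tU_t^\top$, and $N_t\sim N(0,I_m)$. All the $U_t$ and $N_t$ are independent, and $U,W,N$ denote generic copies. The scale is given by $\tau^2=4\eta^2\operatorname{Var}((1+L)r-r_0)/m$, so $\tau$ has order $L$ for large $L$.

\subsection{Consensus and disagreement}
We compare interior models by their largest gap in log-odds,
\[
D(\theta,\theta')=\max_{k,l}\log\frac{\theta_k\theta'_l}{\theta_l\theta'_k}=\max_e|\ip{v_e}{z-z'}| .
\]
This is a norm of $z-z'$, and it bounds $\|\theta-\theta'\|_1$ up to a constant. We write $\uav Y_t$ and $\lav Y_t$ for the limsup and liminf of $\frac1T\sum_{t=1}^TY_t$.

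A \emph{setting} consists of the law of $(\x,x_0)$ together with $\theta^0$, $\eta$ and $m$.

\begin{definition}
A setting \emph{leads to consensus} if there are $c,L^*>0$ such that the following holds for every $n$, all influences with $L\ge L^*$, and every interior initial profile. For any two agents $i,j$, almost surely
\[
\limsup_{t\to\infty}\tfrac1t\log D(\theta^i_t,\theta^j_t)\le-c/L .
\]
It \emph{leads to disagreement} if, with the same quantifiers, any two agents with $\theta_0^i\ne\theta_0^j$ almost surely satisfy
\[
\lav\,1\{D(\theta^i_t,\theta^j_t)\ge c\}\ge c\qquad\text{and}\qquad\lav\|\theta^i_t-\theta^j_t\|_1\ge c/L .
\]
\end{definition}

The scale $1/L$ appears because a model is close to a vertex of $\Theta$ in all but an $O(1/L)$ fraction of rounds. Below, $c,C>0$ depend only on the setting and may change from line to line. In Section~\ref{sec:main} and its appendices, $L$ is larger than such a constant.

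\section{Multi-agent Performative Learning: Exact Gradients}\label{sec:exact}

We begin with the deterministic dynamics of~\cite{py}, which are \eqref{eq:z} with $W_t=I$ and $\tau=0$. The influence term is common to all agents, so it cancels from their differences. This gives the following proposition, proved in Appendix~\ref{app:exact}.

\begin{proposition}\label{prop:exact}
With exact gradients and $a_{\max}<8$, every interior orbit satisfies $\sum_t\|\theta^i_t-\theta^j_t\|^2<\infty$ for all $i,j$, whatever the influences. For every $a>8$ and $L>0$, there is an instance with $n=d=2$ and pace $a$ that has a periodic orbit on which the two agents never agree.
\end{proposition}

\section{Multi-agent Performative Learning: Consensus, Disagreement and Chaos}\label{sec:main}

We now return to sampled gradients. Section~\ref{sec:two} treats two features and develops tools that work in every dimension. Section~\ref{sec:many} treats many features, and Section~\ref{sec:chaos} studies the common model.

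\subsection{Threshold with Two Features}\label{sec:two}
Let $S\sim\chi^2_m/m$, and define
\[
J(a)=\begin{cases}-4\arcsin^2(\sqrt a/2),&0\le a\le4,\\[2pt] 4\arcosh^2(\sqrt a/2)-\pi^2,&a\ge4,\end{cases}
\qquad\qquad J_m(a)=\E J(aS).
\]

\begin{theorem}[Two features]\label{thm:two}
The function $J_m$ has a unique positive zero $a_m^*$, and $a_m^*\to2+2\cosh\pi$ as $m\to\infty$. A setting with $d=2$ and pace $a$ leads to consensus if $a<a_m^*$, and to disagreement if $a>a_m^*$.
\end{theorem}

The idea is as follows. When two nearby agents have log-odds $s$, one round multiplies their gap by $1-aS\sigma'(s)$. This factor does not involve $L$, and it matters only when $s$ has order one. The previous round moved $s$ by noise of order $L$, so $s$ is nearly uniform on that scale. The outcome should therefore depend on the sign of $\int\E\log|1-aS\sigma'(s)|\,ds$. Our first lemma evaluates this integral.

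\begin{lemma}\label{lem:J}
For $a\ge0$ we have $\int_\R\log|1-a\sigma'(s)|\,ds=J(a)$. There is $a_m^*$ such that $J_m<0$ on $(0,a_m^*)$ and $J_m>0$ on $(a_m^*,\infty)$. Moreover $a_m^*\to2+2\cosh\pi$.
\end{lemma}

The rest of the proof has two parts. We first justify the uniform averaging, and then turn the sign of the average into a global statement. Lemmas~\ref{lem:J}--\ref{lem:rec} are proved in Appendix~\ref{app:two}.

\subsubsection*{From Sampling Noise to Averaging}
Fix agents $i,j$. Write $z_t=z^j_t$ and $w_t=z^i_t-z^j_t$. If $w_0=0$, then $w_t=0$ forever. Otherwise put $\omega_t=w_t/\|w_t\|$. By \eqref{eq:z},
\begin{equation}\label{eq:w}
w_{t+1}=\|w_t\|\,(\omega_t-W_tg_t),\qquad g_t=2\eta\,\frac{\mu(z^i_t)-\mu(z^j_t)}{\|w_t\|}=2\eta\int_0^1H(z_t+sw_t)\,\omega_t\,ds .
\end{equation}
Note that $\|g_t\|\le C$. The next lemma controls the increment $X_t=\log\|w_{t+1}\|-\log\|w_t\|$. In particular, it shows that $w_t$ almost surely never vanishes.

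\begin{lemma}[One step]\label{lem:step}
For a unit vector $\omega$ and $g\in\R^{d-1}$, let $X=\log\|\omega-Wg\|$ and $h(\omega,g)=\E X$. Then
\begin{enumerate}
\item[(a)] $\E|X|\le C\|g\|$ and $\E X^2\le C(1+\|g\|^2)$;
\item[(b)] $|h(\omega,g)-h(\omega,g')|\le C\|g-g'\|^{1/8}$;
\item[(c)] $h(\omega,g)\le-\ip{\omega}{g}+\frac{m+d}{2m}\|g\|^2$;
\item[(d)] $h(\omega,g)\ge\log(1+\|g\|)-C\min(1,\|g\|)$.
\end{enumerate}
\end{lemma}

Let $\Xi(U)=\sum_e\|U^\top v_e\|^{-1}$, which is integrable because $m\ge2$. Let $\one_e$ be the coordinate vector of the pair $e$ in $[0,1]^{\binom d2}$.

\begin{lemma}[Averaging]\label{lem:avg}
There are functions $\varepsilon_L\ge0$, with $\E\varepsilon_L(U)\to0$ as $L\to\infty$, such that the following holds for almost every $U$. Let $Z=z+\tau UN$ with $z\in\R^{d-1}$ arbitrary, and let $\E_N$ denote expectation over $N$.
\begin{enumerate}
\item[(a)] If $\phi\ge0$ is nondecreasing, then $\sum_e\E_N\phi(p_e(Z))\le\frac{C\,\Xi(U)}L\int_\R\phi(\sigma'(s))\,ds$.
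\item[(b)] If $F(0)=0$ and $|F(p)-F(p')|\le K\|p-p'\|_1^{1/8}$ on $[0,1]^{\binom d2}$, then
\[
\Big|\E_NF(p(Z))-\sum_e\E_N[p_e(Z)]\int_\R F(\sigma'(s)\one_e)\,ds\Big|\le\frac{K\varepsilon_L(U)}L .
\]
\end{enumerate}
\end{lemma}

To apply this, we reveal each batch in two stages. Let $\cF_t$ be generated by $(U_s,N_s)_{s<t}$. For $t\ge1$, let $\cG_t$ be generated by $\cF_{t-1}$ and $U_{t-1}$, and write $\E_t=\E[\,\cdot\mid\cG_t]$. Then $\cG_t\subset\cF_t\subset\cG_{t+1}$ and $\E[X_t\mid\cF_t]=h(\omega_t,g_t)$.

By \eqref{eq:w}, the gap $w_t$ is $\cG_t$-measurable. By \eqref{eq:z}, each point $z_t+sw_t$ is a $\cG_t$-measurable vector plus $\tau U_{t-1}N_{t-1}$. So Lemma~\ref{lem:avg} applies to $\E_t$ with the gap held fixed. Put $\Xi_t=\Xi(U_{t-1})$ and $R_t=\varepsilon_L(U_{t-1})/L$. The law of large numbers gives, almost surely,
\begin{equation}\label{eq:lln}
\uav\Xi_t\le C,\qquad\uav R_t=\E\varepsilon_L(U)/L=o(1/L).
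\end{equation}
We also use the strong law for martingales. If $Y_t$ is $\cG_{t+1}$-measurable and $\sum_t\E Y_t^2/t^2<\infty$, then $Y_t$ and $\E_tY_t$ almost surely have the same upper and lower averages.

The errors in \eqref{eq:lln} are negligible only if the main term has order $1/L$. The next lemma guarantees this in every direction.

\begin{lemma}[Recurrence]\label{lem:rec}
For any agents $i,j$, possibly equal, let $\rho_t$ be the minimum over $s\in[0,1]$ of the smallest eigenvalue of $\E_tH(z_t+sw_t)$. Almost surely, $\lav\rho_t\ge c/L$.
\end{lemma}

\subsubsection*{From Averaging to the Threshold}
Put $P_{t,e}=\E_tp_e(z_t)$ and
\[
I_e(\omega)=\int_\R h\big(\omega,\ 2\eta\sigma'(s)\ip{v_e}{\omega}v_e\big)\,ds .
\]

\begin{lemma}[Local drift]\label{lem:local}
If $\|w_t\|\le1$, then
\[
\Big|\E_tX_t-\sum_eP_{t,e}I_e(\omega_t)\Big|\le C\|w_t\|^{1/8}\sum_eP_{t,e}+CR_t .
\]
\end{lemma}
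\begin{proof}
Since $\log p_e$ is Lipschitz, $\|g_t-2\eta H(z_t)\omega_t\|\le C\|w_t\|\sum_ep_e(z_t)$. Let $F(p)=h(\omega_t,2\eta H_p\omega_t)$. Lemma~\ref{lem:step}(b) gives
\[
|h(\omega_t,g_t)-F(p(z_t))|\le C\|w_t\|^{1/8}\sum_ep_e(z_t)^{1/8}.
\]
Now apply Lemma~\ref{lem:avg}(b) to $F$ and to $\sum_ep_e^{1/8}$.
\end{proof}

\begin{lemma}[Repulsion]\label{lem:repel}
Suppose $I_e(\omega)\ge c\ip{v_e}{\omega}^2$ for all $e$ and all unit vectors $\omega$. Then the setting leads to disagreement.
\end{lemma}
\begin{proof}
Let $\Delta_t$ be the increment of $\log\min(1,\|w_t\|)$, and let $\Gamma_t=\min(1,\|w_t\|)\|g_t\|$. Take $\delta\in(0,1)$. Constants up to \eqref{eq:repel} do not depend on $\delta$.

Suppose $\|w_t\|\le\delta$. The truncation loses at most $(\|w_{t+1}\|-1)_+\le\|w_{t+1}-w_t\|$, so $\E_t\Delta_t\ge\E_tX_t-C\E_t\Gamma_t$. Lemmas~\ref{lem:local} and~\ref{lem:avg}(a) give $\E_tX_t\ge c\rho_t-C\delta^{1/8}\Xi_t/L-CR_t$.

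Suppose $\|w_t\|>\delta$. Since $|\Delta_t|\le|X_t|$, Lemma~\ref{lem:step}(a) gives $\E_t\Delta_t\ge-C\E_t\|g_t\|$. Also $\Gamma_t\ge\delta\|g_t\|$ and $\E_t\|g_t\|\ge\E_t\ip{\omega_t}{g_t}\ge2\eta\rho_t$.

With $K=(C+1)/\delta$, both cases yield
\begin{equation}\label{eq:repel}
\E_t[\Delta_t+K\Gamma_t]\ge c\rho_t-C\delta^{1/8}\Xi_t/L-CR_t .
\end{equation}
Fix $\delta$ small and then take $L$ large. By Lemma~\ref{lem:rec} and \eqref{eq:lln}, the right side has lower average at least $c/L$. The partial sums of $\Delta_t$ are bounded above, so $\uav\Delta_t\le0$. Hence $\lav\Gamma_t\ge c/L$.

By \eqref{eq:w}, $\Gamma_t\le C\|\theta^i_t-\theta^j_t\|_1$, which proves one of the two required bounds. For the other, Lemma~\ref{lem:avg}(a) gives, for any $B>0$,
\[
L\,\E_t\Gamma_t\le C\min(1,\|w_t\|)\,\Xi_t\le CB\min(1,\|w_t\|)+C(\Xi_t-B)_+ .
\]
Choosing $B$ large shows that $\lav\min(1,\|w_t\|)\ge2c$ for some $c>0$. So $\|w_t\|\ge c$ on a set of rounds of lower density at least $c$.
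\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
There is only one pair $e$, so we drop it from the notation. Here $W_t$ is a scalar distributed as $S$. By Lemma~\ref{lem:J} and Fubini's theorem, $I(\pm1)=J_m(a)$. If $a>a_m^*$, Lemma~\ref{lem:repel} applies.

Let $a<a_m^*$. By \eqref{eq:w}, $w_{t+1}=(1-W_tq_t)w_t$, where
\[
q_t=|g_t|=a\int_0^1p(z_t+sw_t)\,ds\le C/|w_t| .
\]
By Lemma~\ref{lem:local}, there is $\delta\in(0,1)$ such that $\E_tX_t\le-cP_t+CR_t$ whenever $|w_t|\le\delta$. Choose $M\ge1$ such that $q_t\le m/(m+2)$ whenever $|w_t|\ge M$. Let $\Delta_t$ be the increment of $\log\min(\delta,|w_t|)$. We consider three ranges.

\emph{Small gaps, $|w_t|\le\delta$.} Here $\Delta_t\le X_t$, so both have conditional mean at most $-cP_t+CR_t$.

\emph{Large gaps, $|w_t|\ge M$.} Here $\Delta_t\le0$. Lemma~\ref{lem:step}(c) gives $h(\omega_t,g_t)\le-q_t/2$, so $\E_tX_t\le-\eta\rho_t$.

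\emph{Intermediate gaps.} Here $c\,p(z_t)\le q_t\le Cp(z_t)$, so $\E_tX_t\le C_1P_t$ by Lemma~\ref{lem:step}(a). Again $\Delta_t\le0$. If $p(z_t)\ge1/8$, then $q_t\in[c,C]$. In that case, given $\cF_t$, the event $|1-W_tq_t|\le\delta/(2M)$ has probability at least $c$, and on it $\Delta_t\le-\log2$. Thus $\E[\Delta_t\mid\cF_t]\le-c\,(p(z_t)-1/8)_+$. Lemma~\ref{lem:avg}(b) then gives $\E_t\Delta_t\le-c_1P_t+CR_t$.

Put $\epsilon=c_1/(2C_1)$. Since $P_t\ge c\rho_t$, all three ranges satisfy $\E_t[\Delta_t+\epsilon X_t]\le-c\rho_t+CR_t$. By Lemma~\ref{lem:rec} and \eqref{eq:lln}, for large $L$ we have almost surely
\[
\limsup_{T\to\infty}\frac1T\Big(\log\min(\delta,|w_T|)+\epsilon\log|w_T|\Big)\le-\frac cL .
\]
So $w_T\to0$, and the expression in parentheses eventually equals $(1+\epsilon)\log|w_T|$. This proves consensus.
\end{proof}

\subsection{Threshold with Many Features}\label{sec:many}
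With more features, a sampled gradient also pushes the gap in directions orthogonal to the true gradient. This effect sets the threshold when $d\gg m$.

\begin{theorem}[Many features]\label{thm:many}
\leavevmode
\begin{enumerate}
\item For every $d\ge2$, a setting with $a_{\max}<\frac{12m}{m+d}$ leads to consensus.
\item For every $\epsilon>0$ there is $K_\epsilon$, depending only on $\epsilon$, such that a setting with $d\ge K_\epsilon m$ and $a_{\min}\ge(1+\epsilon)\frac{12m}{m+d}$ leads to disagreement.
\item For every $d\ge4$, a setting with $a_{\min}>a_m^*$ leads to disagreement.
\end{enumerate}
\end{theorem}

When $A$ is a multiple of the identity, $a_{\min}=a_{\max}$, so the first two parts match as $d/m\to\infty$. The disagreement statements rest on the following lemma, proved in Appendix~\ref{app:many}.

\begin{lemma}\label{lem:many}
Under the hypotheses of part 2 or part 3, $I_e(\omega)\ge c\ip{v_e}{\omega}^2$ for all $e$ and all unit vectors $\omega$.
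\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Parts 2 and 3 follow from Lemmas~\ref{lem:many} and~\ref{lem:repel}. For part 1, let
\[
F(p)=-2\eta\,\omega_t^\top H_p\omega_t+2\eta^2\,\frac{m+d}m\,\|H_p\omega_t\|^2 .
\]
Lemma~\ref{lem:step}(c), \eqref{eq:w} and Jensen's inequality give $h(\omega_t,g_t)\le\int_0^1F(p(z_t+sw_t))\,ds$, whatever the size of $w_t$. Since $\int\sigma'=1$ and $\int(\sigma')^2=1/6$,
\[
\int_\R F(\sigma'(s)\one_e)\,ds=-2\eta\ip{v_e}{\omega_t}^2\Big(1-\frac{a_e(m+d)}{12m}\Big)\le-c\ip{v_e}{\omega_t}^2 .
\]
Applying Lemma~\ref{lem:avg}(b) at each point $z_t+sw_t$ gives $\E_tX_t\le-c\rho_t+CR_t$. By Lemma~\ref{lem:rec} and \eqref{eq:lln}, $\uav X_t\le-c/L$ for large $L$.
\end{proof}

\subsection{Chaos of the Common Model}\label{sec:chaos}
The same tools show that agents who agree are still sensitive to their common initial state. In the next theorem, derivatives are taken with the features and the noise $x_0$ of all samples held fixed.

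\begin{theorem}[Chaos]\label{thm:chaos}
Every setting has an $L^*$ with the following property. Suppose $L\ge L^*$ and all agents start at the same point $z_0$. Let $\dot z_t$ be the derivative of their common state with respect to $z_0$, in any fixed nonzero direction. Then almost surely
\[
\liminf_{t\to\infty}\frac1t\log\|\dot z_t\|\ge\frac{\log L}L>0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:chaos}.

\section{Example}
The simulations of~\cite{py} use $A=\operatorname{diag}(3,7)$, $\theta^0=0$ and independent noise, so $a=20\eta$. With exact gradients, Proposition~\ref{prop:exact} guarantees agreement for $\eta<0.4$. With sampled gradients and large $L$, the threshold is $\eta=a_m^*/20$, which tends to $1.259\ldots$ as $m\to\infty$. Here $L$ is taken large after $m$ is fixed. For $d\gg m$ independent features of unit variance, $a=4\eta$ and the threshold is $\eta\sim3m/d$.

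Sampling also changes the nature of the chaos in the example of~\cite{py}. Its equilibrium weight is $7/10$. Bielawski et al.~\cite[Theorem~3.3 and Section~4]{rotations} prove that when this weight is rational, and $a(1+L)$ is large, the deterministic one-dimensional map has a periodic orbit attracting almost every initial point. So for large $L$, almost every exact-gradient orbit of the common model is asymptotically periodic. Yet for each fixed $m\ge2$ and large $L$, the sampled dynamics have a positive exponent from every interior initial point.

\section{Conclusion}
Strong performative feedback need not prevent agreement. In the regimes we solve, agreement is decided by the pace, the batch size and the number of features. The size of the population plays no further role.

Several questions remain. We do not estimate $L^*$ or decide the critical case $a=a_m^*$. For $d\ge4$ with $d/m$ bounded, our conditions leave a gap, and for $d=3$ we prove only the consensus side. The proofs also use Gaussian data, a common learning rate and a shared batch. With private batches the agents cannot merge exactly, and it would be interesting to know whether the same thresholds govern the size of their disagreement.

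\appendix

\section{Proofs and Details in Section~\ref{sec:exact}}\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
For a unit vector $\omega$, the number $\omega^\top H(z)\omega$ is the variance of $\ip{v_k}{\omega}$ when $k\sim\theta(z)$. It is therefore at most $\max_e\|v_e\|^2/4=a_{\max}/(8\eta)$. Let $w_t=z^i_t-z^j_t$ and $b_t=\mu(z^i_t)-\mu(z^j_t)$. Then $b_t=\bar Hw_t$ for an average $\bar H$ of such matrices, so $\|b_t\|^2\le\frac{a_{\max}}{8\eta}\ip{w_t}{b_t}$. Since $w_{t+1}=w_t-2\eta b_t$,
\[
\|w_{t+1}\|^2\le\|w_t\|^2-4\eta^2\Big(\frac8{a_{\max}}-1\Big)\|b_t\|^2 .
\]
Thus $\sum_t\|b_t\|^2<\infty$. Affine independence of the $v_k$ gives $\|\theta^i_t-\theta^j_t\|\le C\|b_t\|$, which proves the first claim.

For the second, take $A=I$, $\theta^0=0$, independent noise, $\eta=a/4$ and $\lambda_1=\lambda_2=L/2$. If the agents have log-odds $s$ and $-s$, their influence terms cancel, and each follows $s\mapsto s-\frac a2\tanh\frac s2$. For $a>8$, the equation $4s=a\tanh\frac s2$ has a positive root. At that root the agents swap models in every round.
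\end{proof}

\section{Proofs and Details for Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
The function $\zeta\mapsto\int\log(1-\zeta\sigma')$ is analytic on $\mathbb C\setminus[4,\infty)$. For $|\zeta|<4$, the beta integral and the classical series for $\arcsin^2$ show that it equals
\[
-\sum_{j\ge1}\frac{\zeta^j}j\int(\sigma')^j=-\sum_{j\ge1}\frac{2\zeta^j}{j^2\binom{2j}j}=-4\arcsin^2(\sqrt\zeta/2).
\]
This settles $a<4$, and the identity extends to the upper half-plane. For $a\ge4$, take $\zeta=a+\mathrm i\epsilon$ with $\epsilon\downarrow0$. The real part of the integral decreases to $\int\log|1-a\sigma'|$, while $\arcsin(\sqrt\zeta/2)\to\frac\pi2+\mathrm i\arcosh(\sqrt a/2)$. Taking real parts gives $J(a)$.

The function $J$ is negative on $(0,a^*)$ and positive beyond $a^*=4\cosh^2(\pi/2)=2+2\cosh\pi$. By the formula for the gamma density, $J_m(a)$ has the sign of
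\[
\int_0^\infty J(x)\,x^{m/2-1}\exp\Big(-\frac{m(x-a^*)}{2a}\Big)dx .
\]
For each $x\ne a^*$ the integrand is strictly increasing in $a$. The integral is continuous, tends to $-\infty$ as $a\to0$, and tends to $+\infty$ as $a\to\infty$. This gives $a_m^*$. Finally, $J$ is continuous with at most linear growth, and $S\to1$ in $L^2$ as $m\to\infty$. So $J_m\to J$ pointwise, and $a_m^*\to a^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For a unit vector $\hat g$, conditioning on $U^\top\hat g$ shows that
\begin{equation}\label{eq:wishart}
W\hat g\ \overset{d}{=}\ S\hat g+\sqrt{S/m}\;G ,
\end{equation}
where $G$ is a standard Gaussian in the $(d-2)$-dimensional space $\hat g^\perp$, independent of $S$. Hence $\E Wg=g$ and $\E\|Wg\|^2=(1+d/m)\|g\|^2$. Part (c) follows from $\log t\le(t^2-1)/2$.

Let $g\ne0$, $\hat g=g/\|g\|$ and $\epsilon\le1/2$. The event $\|\omega-Wg\|\le\epsilon$ has two consequences. First, $\big|\ip{\omega}{\hat g}-S\|g\|\big|\le\epsilon$. This has probability at most $C\epsilon/\|g\|$, because $S$ has a bounded density for $m\ge2$. Second, $\|Wg\|\ge1/2$, which has probability at most $C\|g\|$. The event therefore has probability at most $C\sqrt\epsilon$. So, uniformly in $\omega$ and $g$,
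\[
\E\|\omega-Wg\|^{-1/4}\le C,\qquad\E X_-^2\le C .
\]

We have $X_+\le\|Wg\|$ always, and $X_-\le2\|Wg\|$ when $\|Wg\|\le1/2$. By Cauchy--Schwarz, the remaining part of $\E X_-$ is at most $C\Pr(\|Wg\|>1/2)^{1/2}\le C\|g\|$. This proves (a).

For (b), use $|\log s-\log t|\le8|s-t|^{1/8}(s^{-1/8}+t^{-1/8})$ with $s=\|\omega-Wg\|$ and $t=\|\omega-Wg'\|$, and apply Cauchy--Schwarz.

Part (d) follows from (a) when $\|g\|\le1$. For $\|g\|>1$, the bounded density of $S$ gives
\[
h(\omega,g)\ge\log\|g\|+\E\log\big|S-\ip{\omega}{\hat g}/\|g\|\big|\ge\log\|g\|-C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The variable $s_e=\ip{v_e}{Z}$ is Gaussian with standard deviation $\tau\|U^\top v_e\|$. Its density $\varphi_e$ is at most $C/(L\|U^\top v_e\|)$. Since $p_e(Z)\le\sigma'(s_e)$, part (a) follows.

For (b), normalize $K=1$. Define $\varepsilon_L(U)$ as $L$ times the supremum of the left side over $z$ and $F$. Since $|F(p)|\le\sum_ep_e^{1/8}$, part (a) gives $\varepsilon_L\le C\Xi$. By dominated convergence, it suffices to show that $\varepsilon_L(U)\to0$ for almost every $U$.

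As $m\ge2$, we may fix $U$ such that every $U^\top v_e$ is nonzero, and $U^\top(v_k-v_l)$ and $U^\top(v_k-v_j)$ are linearly independent for all distinct features $k,l,j$. For the rest of this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $U$ but not on $z$ or $F$. Let $R=\log^2L$.

For $e=\{k,l\}$, let $Z_e=Z-s_eWv_e/\|U^\top v_e\|^2$, which is independent of $s_e$. For each $j\notin e$, the variable $d_{e,j}=\ip{v_k-v_j}{Z_e}$ is Gaussian with standard deviation of order $L$. Define the events
\[
B_e=\{d_{e,j}>0\text{ for all }j\notin e\},\qquad D_e=B_e\cap\{|s_e|\le R\},\qquad \Omega=\bigcup_{e,\ j\notin e}\{|s_e|\le R,\ |d_{e,j}|\le R^2\}.
\]
By independence, $\Pr(\Omega)=O(R^3/L^2)=o(1/L)$. If $|s_e|\le R$, then $\ip{v_k-v_j}{Z}=d_{e,j}+O(R)$. So outside $\Omega$, for large $L$, \eqref{eq:pe} gives the following.
\begin{itemize}
\item If $D_e$ fails, then either $|s_e|>R$ or $\theta_k(Z)\le e^{-2R}$. In both cases $p_e(Z)\le e^{-R}$.
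\item If $D_e$ holds, then $\theta_j(Z)\le e^{-2R}$ for all $j\notin e$. Hence $p_e(Z)=\sigma'(s_e)+O(e^{-2R})>e^{-2R}$, and $p_{e'}(Z)\le e^{-2R}$ for all $e'\ne e$. In particular, no other $D_{e'}$ holds.
\end{itemize}
Therefore $F(p(Z))=\sum_e1_{D_e}F(\sigma'(s_e)\one_e)+O(e^{-R/8})$ outside $\Omega$. Since $F$ is bounded and $B_e$ is independent of $s_e$,
\begin{align*}
\E_NF(p(Z))&=\sum_e\Pr(B_e)\int_{-R}^RF(\sigma'(s)\one_e)\,\varphi_e(s)\,ds+o(1/L)\\
&=\sum_e\Pr(B_e)\,\varphi_e(0)\int_\R F(\sigma'(s)\one_e)\,ds+o(1/L).
\end{align*}
The second line uses $|\varphi_e'|=O(L^{-2})$ and $|F(\sigma'(s)\one_e)|\le e^{-|s|/8}$. The choice $F(p)=p_e$ shows that $\E_Np_e(Z)=\Pr(B_e)\varphi_e(0)+o(1/L)$. Substituting this proves (b).
\end{proof}

For Lemma~\ref{lem:rec} we need every agent, however small its influence, to stay within $O(L)$ of the origin on average. The function $V$ below has the form of the quadratic part of the potential in~\cite{py}, but we evaluate it in the dual coordinates.

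\begin{claim}\label{claim:tight}
For every agent $i$, almost surely $\uav\|z^i_t\|\le CL$.
\end{claim}
\begin{proof}
Let $\bar z=\frac1{1+L}\sum_j\lambda_jz^j$ and $\tilde z^j=z^j-\bar z$. Then $\sum_j\lambda_j\tilde z^j=\bar z$. By \eqref{eq:z},
\[
\xi^j_t:=\tilde z^j_{t+1}-\tilde z^j_t=-2\eta W_t\Big(\mu(z^j_t)-\frac\gamma{1+L}\Big)+\frac\tau{1+L}U_tN_t .
\]
The conditional fourth moments of $\xi_t^j$ are at most $C$. Convexity of $\log\sum_ke^{\ip{v_k}{z}}$ gives $\ip{z}{\mu(z)}\ge\max_k\ip{v_k}{z}-\log d$. Since the origin is interior to the convex hull of the $v_k$, for large $L$ we get
\[
\ip{z^j_t}{\E[\xi^j_t\mid\cF_t]}\le-c\|z^j_t\|+C .
\]

Let $V=\sum_j\lambda_j\|\tilde z^j\|^2+\|\sum_j\lambda_j\tilde z^j\|^2$, whose gradient in $\tilde z^j$ is $2\lambda_jz^j$. Let $M=\frac1L\sum_j\lambda_j\|z^j\|$, so that $\|\bar z\|\le M$. Then
\[
\E[V_{t+1}-V_t\mid\cF_t]\le-cLM_t+CL^2,\qquad
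\E\big[\|\tilde z^i_{t+1}\|^2-\|\tilde z^i_t\|^2\mid\cF_t\big]\le-c\|z^i_t\|+CM_t+C .
\]
For a large constant $C_1$, the function $Q=\|\tilde z^i\|^2+C_1V/L$ therefore satisfies
\begin{equation}\label{eq:drift}
\E[Q_{t+1}-Q_t\mid\cF_t]\le-c\big(\|z^i_t\|+M_t\big)+CL .
\end{equation}
Since $Q\ge0$, the claim follows from the strong law for martingales, provided that $\sum_t\E(Q_{t+1}-Q_t)^2/t^2<\infty$.

We check this with primed constants, which may depend on $n$ and the influences. The function $|\tilde z|=\sqrt Q$ is a Euclidean norm on the tuple $\tilde z=(\tilde z^j)_j$, and $M$ is another norm on it. In the inner product of $|\cdot|$, \eqref{eq:drift} implies $\ip{\tilde z_t}{\E[\xi_t\mid\cF_t]}\le-c'|\tilde z_t|+C'$. Taylor's theorem gives
\[
|\tilde z+\xi|^3\le|\tilde z|^3+3|\tilde z|\ip{\tilde z}{\xi}+3|\tilde z||\xi|^2+|\xi|^3 .
\]
Hence $\E[Q_{t+1}^{3/2}-Q_t^{3/2}]\le-c'\E Q_t+C'$, and so $\sum_{t\le T}\E Q_t=O(T)$. Since $\E(Q_{t+1}-Q_t)^2\le C'(1+\E Q_t)$, the required series converges.
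\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
As $m\ge2$, there are distinct unit vectors $n_1,\dots,n_d\in\R^m$. By affine independence, some matrix $U^0$ satisfies $(U^0)^\top(v_k-v_l)=n_k-n_l$ for all $k,l$. Since $\ip{n_k-n_l}{n_k}>0$ for $k\neq l$, there is a closed ball $\mathcal U$ around $U^0$ on which
\[
\ip{v_k-v_l}{Un_k}\ge c\quad\text{for all }k\ne l .
\]
In particular, $\|U\|\le C$ and $\Xi(U)\le C$ on $\mathcal U$. Call round $t$ \emph{good} if $U_{t-1}\in\mathcal U$ and $\|z^i_{t-1}\|+\|z^j_{t-1}\|\le KL$. By Claim~\ref{claim:tight}, for a large constant $K$ the good rounds have lower density at least $\Pr(U\in\mathcal U)/2$. It suffices to show that $\rho_t\ge c/L$ in a good round.

Fix a good round, $s\in[0,1]$ and a unit vector $\omega$, and condition on $\cG_t$. Then $Z=z_t+sw_t$ has the form $z+\tau UN$ with $\|z\|\le CL$. For a large constant $B$, the event $\|N-Bn_k\|\le1$ forces $\ip{v_k-v_l}{Z}\ge L$ for all $l\ne k$. So for every $k$, with probability at least $c$, the point $\mu(Z)$ is within $Ce^{-L}$ of $v_k$. Moreover, some pair satisfies $|\ip{v_e}{\omega}|\ge c$. Writing $f(N)=\ip{\omega}{\mu(Z)}$ and letting $N'$ be an independent copy of $N$, we obtain $\E|f(N)-f(N')|\ge c$.

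We bound the same quantity above by the interpolation of Maurey and Pisier~\cite{pisier}. Along the path $N\cos\phi+N'\sin\phi$, $0\le\phi\le\pi/2$, position and velocity are independent standard Gaussians. Hence
\[
c\le\frac\pi2\,\E\big|\ip{H(Z)\omega}{\tau UN'}\big|\le CL\,\E\|H(Z)\omega\|\le CL\,\big(\E\tr H(Z)\big)^{1/2}\big(\omega^\top\E H(Z)\,\omega\big)^{1/2}.
\]
Lemma~\ref{lem:avg}(a) gives $\E\tr H(Z)\le C/L$. Thus $\omega^\top\E H(Z)\,\omega\ge c/L$.
\end{proof}

\section{Proof and Details for Theorem~\ref{thm:many}}\label{app:many}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Write $a=a_e$, $\hat v=v_e/\|v_e\|$, $\chi=\ip{\omega}{\hat v}$, $\omega_\perp=\omega-\chi\hat v$ and $q=a\sigma'(s)$. The integrand of $I_e(\omega)$ is $h(\omega,q\chi\hat v)$. By \eqref{eq:wishart},
\[
2h(\omega,q\chi\hat v)=\E\log\Big(\chi^2(1-qS)^2+\big\|\omega_\perp-q\chi\sqrt{S/m}\,G\big\|^2\Big).
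\]
Choose a plane in $\hat v^\perp$ containing $\omega_\perp$. Let $Q$ be the squared norm of the part of $G$ orthogonal to this plane. It is chi-squared with $d-4$ degrees of freedom, and $Q=0$ if $d=4$. Put
\[
Y=(1-qS)^2+q^2SQ/m .
\]
For any $\kappa\ge0$, the function $y\mapsto\log(\kappa+\|y\|^2)$ is subharmonic on $\R^2$. So deleting the planar part of $G$ cannot increase the expectation. Together with concavity of the logarithm, this gives
\[
2h(\omega,q\chi\hat v)\ge\E\log\big(\chi^2Y+1-\chi^2\big)\ge\chi^2\,\E\log Y .
\]
It remains to show that $\int_\R\E\log Y\,ds>0$. Since $Y\ge(1-qS)^2$, this integral is at least $2J_m(a)$. This settles part 3. For part 2, it lets us assume $a\le\bar a:=\sup_ma_m^*$, which is finite by Lemma~\ref{lem:J}.

Take $d\ge8$, and put $t=qS$ and $B=Q/(mS)$. Then $Y=(1-t)^2+t^2B\ge B/(1+B)$, so
\[
\log Y\ge\log(Y+2t)-\frac{2t}Y\ge\log(1+t^2B)-2t\Big(1+\frac1B\Big).
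\]
Let $b=a\sqrt{(d-4)/m}$ and $T=SQ/(d-4)$, and let $\nu=\E[S/B]=\frac{m+2}{d-6}$. Integrating gives
\[
\int_\R\E\log Y\,ds\ge\Psi(b)-2a(1+\nu),\qquad\text{where }\ \Psi(b)=\int_\R\E\log\big(1+b^2\sigma'(s)^2T\big)\,ds .
\]

The function $\Psi$ is increasing. Since $\E T=1$ and $\E T^2\le4$, the inequality $\log(1+x)\ge x-x^2/2$ gives $\Psi(b)\ge b^2/6-b^4/70$. The Paley--Zygmund inequality gives $\Pr(T\ge1/2)\ge1/16$, so $\Psi(b)\to\infty$ as $b\to\infty$, uniformly in $m$ and $d$. We can therefore choose $0<b_0<b_1$, depending only on $\epsilon$, such that $\Psi(b)\ge b^2/(6+3\epsilon)$ for $b\le b_0$ and $\Psi(b_1)>4\bar a$.

Take $d/m$ so large that
\[
\nu\le1,\qquad\frac{1+\epsilon}{1+\epsilon/2}\cdot\frac{d-4}{d+m}>1+\nu,\qquad4b_1\sqrt{\frac m{d-4}}<\frac{b_0^2}{6+3\epsilon}.
\]
We check that $\Psi(b)>2a(1+\nu)$ in three ranges.
\begin{itemize}
\item If $b\le b_0$, then $\Psi(b)\ge\frac{a^2(d-4)}{m(6+3\epsilon)}$. The hypothesis $a\ge(1+\epsilon)\frac{12m}{m+d}$ and the second condition give the claim.
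\item If $b_0\le b\le b_1$, the third condition gives $\Psi(b)>4a$.
\item If $b\ge b_1$, then $\Psi(b)>4\bar a\ge4a$.\qedhere
\end{itemize}
\end{proof}

\section{Proof and Details for Theorem~\ref{thm:chaos}}\label{app:chaos}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Differentiating \eqref{eq:z} gives $\dot z_{t+1}=\|\dot z_t\|(\omega_t-W_tg_t)$, where now $\omega_t=\dot z_t/\|\dot z_t\|$ and $g_t=2\eta(1+L)H(z_t)\omega_t$. As before, $\omega_t$ is $\cG_t$-measurable. Let $X_t$ be the increment of $\log\|\dot z_t\|$. By Lemma~\ref{lem:step}, its second moment is bounded in $t$, and
\[
\E_tX_t\ge\E_t\log(1+\|g_t\|)-C\,\E_t\min(1,\|g_t\|).
\]

We have $\min(1,\|g_t\|)\le C\sum_e\min(1,Lp_e(z_t))$. By Lemma~\ref{lem:avg}(a), the subtracted term is at most $C\,\Xi_t\log L/L$.

For the first term, fix $M\ge1$ and let $F(p)=\min(1,M\omega_t^\top H_p\omega_t)$. Since $\|g_t\|\ge2\eta L\,\omega_t^\top H(z_t)\omega_t$, concavity gives
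\[
\log(1+\|g_t\|)\ge\log(1+2\eta L/M)\,F(p(z_t)).
\]
The function $\ell(y)=\int_\R\min(1,y\sigma'(s))\,ds$ is concave, vanishes at $0$, and tends to infinity. With $\kappa=\max_e\|v_e\|^2$, it follows that
\[
\int_\R F(\sigma'(s)\one_e)\,ds=\ell\big(M\ip{v_e}{\omega_t}^2\big)\ge\ip{v_e}{\omega_t}^2\,\frac{\ell(M\kappa)}\kappa .
\]
Lemma~\ref{lem:avg}(b) now gives $\E_tF(p(z_t))\ge\rho_t\,\ell(M\kappa)/\kappa-CMR_t$. By \eqref{eq:lln} and Lemma~\ref{lem:rec} with $i=j$,
\[
L\cdot\lav X_t\ge\log(1+2\eta L/M)\,\big(c\,\ell(M\kappa)-CM\,\E\varepsilon_L(U)\big)-C\log L ,
\]
where $c$ and $C$ do not depend on $M$. Choose $M$ with $c\,\ell(M\kappa)\ge C+2$. For all large $L$, the right side is at least $\log L$.
\end{proof}

\end{document}
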